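# Compressed Computation in the Worst Case: A Cubic Law for Universal-AND in Regular One-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Universal-AND problem asks one layer of $d$ neurons to make every pairwise AND of $m$ Boolean inputs linearly readable whenever at most $s$ inputs are active. Newgas found that training produces a dense, binary-weighted circuit, and estimated its noise variance at $O(s^2/d)$. That estimate does not say how many neurons are needed to be accurate on every input, or whether another circuit needs fewer.

We prove that, for any fixed error $\varepsilon<1/4$ and $m\ge s^3/\varepsilon^2$, the answer for regular networks is $s^3$ up to logarithmic factors. A dense binary circuit attains it. The lower bound allows arbitrary Lipschitz activations and quasi-polynomially large weights. *Regular* means that at least one of four conditions holds: the weights take few values, the activations are smooth, the network tolerates slight input noise, or the first-layer weights have been slightly perturbed at random.

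Between $s^2$ and $s^3$ neurons, such networks do asymptotically no better in the worst case than adding the two inputs. We determine the corresponding thresholds for every gate of fixed fan-in.

| Width $d=s^\alpha$ | One binary-weighted layer | Unrestricted encoder |
|---|---|---|
| $2<\alpha<3$ | $1/4$ | $0$ |
| $\alpha>3$ | $0$ | $0$ |

*Table 1: Optimal worst-case error for pairwise AND as $s\to\infty$, in the regime of Corollary 3.*

## 1 Introduction

When features are sparse, a network can reuse each neuron in many calculations. This is called **compressed computation** (Braun et al., 2025). A standard test case is the **Universal-AND problem** of Hänni et al. (2024). Its cost grows only polylogarithmically with the number $m$ of features, so the important parameter is the number $s$ of features active together.

Newgas (2025) trained networks on this problem and found a dense circuit in which each neuron uses two weight values. An approximate calculation gave it variance $O(s^2/d)$, better at small $s$ than the earlier sparse construction. This suggests a cost of about $s^2$ neurons, one for each AND that is switched on.

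The problem as originally posed requires accuracy on every sparse input. On an unfavourable input, interference adds coherently and a variance estimate no longer applies. A network might still use its nonlinearities to detect and clip that interference. We show that a regular one-layer network cannot do so.

Our contributions are as follows. The lower bounds assume quasi-polynomially bounded weights, $m\ge s^3/\varepsilon^2$, and one of the regularity conditions of Section 3 with polylogarithmic parameter.

- Universal-AND at fixed error $\varepsilon<1/4$ needs $\tilde\Omega(s^3)$ neurons (Theorem 2).
- A dense binary circuit achieves this with $\tilde O(s^3)$ neurons, so it is optimal among regular networks up to logarithms (Theorem 1).
- For every fixed gate and every $q\ge2$, beating the best polynomial of degree $q-1$ by a constant needs $\tilde\Omega(s^{q+1})$ neurons. The optimal error therefore falls in steps as the width grows (Corollary 3).

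## 2 Related Work

Hänni et al. (2024, *Mathematical Models of Computation in Superposition*) introduce the problem and the worst-case criterion used here. They treat $s$ as a constant. The leading error term in the analysis of their sparse construction is $s^2\log^2m/\sqrt d$, which corresponds to about $s^4$ neurons.

Newgas (2025, *Compressed Computation: Dense Circuits in a Toy Model of the Universal-AND Problem*) is our starting point. Our upper bound uses that paper's four-class readout, with symmetric weights and randomly spread biases. The main new result here is the lower bound.

Garg, Kleinberg and Peng (2026, *How Many Features Can a Language Model Store Under the Linear Representation Hypothesis?*) prove the closest earlier lower bound. They show that a linear encoder needs nearly $s^2\log m$ dimensions for linear recovery of the features themselves. Our encoders are nonlinear and must compute new features.

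Adler and Shavit (2024) bound the number of parameters, which does not constrain the width when the readout matrix is free. Li et al. (2026) find sharp dimension thresholds for random inputs when every output has its own threshold unit. The exponent $k+1$ for $k$-wise conjunctions also occurs for cover-free families (Stinson, Wei and Zhu, 2000), where cancellation is unavailable. A staircase of polynomial degrees occurs for random features under squared loss (Ghorbani et al., 2021).

Two ingredients of our proof have classical antecedents. One is the trace argument for the rank of near-identity matrices (see Alon, 2009). The other is the conversion of a small factorization norm into a low-degree univariate polynomial (Razborov, 2003).

## 3 Background and Setup

Fix a gate $f:\{0,1\}^k\to[0,1]$ and let $k\le s\le m$. An input is *$s$-sparse* if it has at most $s$ nonzero entries. A one-layer network has an output for each ordered tuple $I$ of $k$ distinct indices:

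$$z_I(v)=c_I+\sum_{n=1}^d R_{In}\,\sigma_n(W_n\cdot v).$$

Each neuron may have its own activation $\sigma_n$, which includes its bias. The **error** is the maximum of $|z_I(v)-f(v_I)|$ over all $I$ and all $s$-sparse $v\in\{0,1\}^m$. Universal-AND is the case $f(v_1,v_2)=v_1v_2$.

The network is **$\Lambda$-bounded**, where $\Lambda\ge1$, if all entries of $W$ and $R$ have magnitude at most $\Lambda$ and every $\sigma_n$ is $\Lambda$-Lipschitz.

Our benchmark is polynomial approximation:

$$E_q(f)=\min_{\deg P\le q}\ \max_{y\in\{0,1\}^k}|P(y)-f(y)|.$$

For pairwise AND, $E_2=0$ and $E_1=1/4$. The value $1/4$ is attained by $(v_1+v_2)/2-1/4$. It is optimal because the alternating sum over the four inputs is $1$ for AND and $0$ for an affine function.

Let $0<\eta\le1$ and $w_n=\max_b|W_{nb}|$. A network is **regular** if it satisfies at least one of these conditions.

1. **Quantized.** Each row of $W$ takes at most $Q$ distinct values. The values may be any reals and may differ between rows.
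2. **Smooth.** Each $\sigma_n$ extends holomorphically to the strip $|\operatorname{Im}u|<\eta w_n$, with $|\sigma_n'|\le\Lambda$ there.
3. **Tolerant.** The stated error bound still holds, with the same Boolean targets, when the active inputs take arbitrary values in $[1-\eta,1+\eta]$.
4. **Generic.** $W=W^0+\eta s^{-1/2}Z$, where $W^0\in[-1,1]^{d\times m}$ is arbitrary and fixed and $Z$ has independent standard Gaussian entries. Activations, biases and readouts may be chosen after seeing $Z$.

The sparse construction of Hänni et al. and the idealized circuit of Newgas are quantized with $Q=2$. Networks using GELU, SiLU or tanh are smooth with $1/\eta=\max(1,\max_n w_n)$, once $\Lambda$ exceeds an absolute constant.

*Notation: implied constants depend only on $k$, and $\|\cdot\|$ is the Euclidean norm.*

## 4 Method

Let $\Delta_bG$ be the change in a function $G$ when coordinate $b$ is switched from $0$ to $1$. For a tuple $J$, let $\Delta_J$ be the composition of these operators. A network that beats $E_{q-1}(f)$ must have a substantial difference $\Delta_Jz_I$ for some $q$ indices $J$ in $I$.

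A **product function** is $\chi(v)=\prod_{b:v_b=1}\zeta_b$, where $\zeta_b\in\mathbb C$ and $|\zeta_b|\le1$. A function has **mass** at most $\Gamma$ if it is an integral of product functions against a complex measure of total variation at most $\Gamma$. Fixing coordinates does not increase mass.

The lower bound has three steps.

1. Each output is close to a function of moderate mass (Lemma 4).
2. Its averaged $q$-th differences lie near a fixed space of dimension about $d$ (Lemma 5). The wanted difference $\Delta_Jz_I$ is then a combination of interference terms.
3. A bounded function of moderate mass cannot keep that combination large (Lemma 6).

The third step rules out clipping. We hide the input pattern that aligns the interference among Gaussian decoy patterns, so that no product function can react sharply to it.

## 5 Results

### 5.1 The Dense Circuit

**Theorem 1.** For $1\le q\le k$ and $d\ge2$, there is an $O(s^{k/2})$-bounded ReLU network with $W\in\{-1,1\}^{d\times m}$ and error at most

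$$E_q(f)+O\left(\sqrt{\frac{s^{q+1}\log^{q+1}(md)}{d}}\right).$$

If the active inputs range over $[1-\eta,1+\eta]$, the bound increases by $O(\eta)$.

### 5.2 The Lower Bound

**Theorem 2.** There are $c_0,C_0>0$, depending only on $k$, with the following property. Let $2\le q\le k$, and let $\varepsilon,\gamma>0$ satisfy $\varepsilon+\gamma\le E_{q-1}(f)$. Put $L=\log(s\Lambda/(\varepsilon\gamma))$, and assume $s\ge C_0L$ and $m\ge s^3/\varepsilon^2$. Then every regular $\Lambda$-bounded network with error at most $\varepsilon$ has

$$d\ \ge\ c_0\,\frac{\gamma^2\,s^{q+1}}{\varepsilon^2\,K\,L^{q+4}},$$

where $K=Q^q$ in the quantized case and $K=1/\eta$ in the other cases.

In the generic case this means that, if $d$ is below the bound, then with probability at least $1-1/s$ no such network has first layer $W$.

For Universal-AND with $\varepsilon\le1/5$, take $q=2$ and $\gamma=1/20$. Under the hypotheses of Theorem 2, the optimal width of a binary-weighted network is then $s^3/\varepsilon^2$, up to powers of $\log(m\Lambda)$.

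### 5.3 Other Gates

**Corollary 3.** Fix $f$ and a non-integer $\alpha>2$. Let $s\to\infty$ with

$$d=\lceil s^\alpha\rceil,\qquad m\ge s^4,\qquad \Lambda\ge s^k,\qquad \log(m\Lambda)=s^{o(1)},\qquad 2\le Q=s^{o(1)}.$$

The optimal error of quantized $\Lambda$-bounded networks tends to $E_{\lfloor\alpha\rfloor-1}(f)$. The lower bound also holds under each other regularity condition when $1/\eta=s^{o(1)}$, with probability tending to one in the generic case.

*Proof.* Apply Theorem 1 with $q=\min(k,\lfloor\alpha\rfloor-1)$. If the claimed limit is positive, then $\lfloor\alpha\rfloor\le k$. In that case apply Theorem 2 with $q=\lfloor\alpha\rfloor$, an arbitrarily small fixed $\gamma$, and $\varepsilon=E_{q-1}(f)-\gamma$. ∎

For example, $k$-bit XOR has $E_{k-1}=1/2$. In this regime a constant output is asymptotically optimal whenever $\alpha<k+1$.

## 6 Analysis

### 6.1 Proof of Theorem 1

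Put $\beta=\sqrt{8s\log d}$. Draw the neurons $\operatorname{ReLU}(w\cdot v-t)$ independently, with $w$ uniform in $\{-1,1\}^m$ and $t$ uniform in $[-\beta,\beta]$. Fix an $s$-sparse $v\in[0,2]^m$ and write $u=w\cdot v$. Hoeffding's inequality gives $\Pr(|u|>y)\le2e^{-y^2/(8s)}$, and in particular $\Pr(|u|>\beta)\le2/d$.

For a set $J$ of size $1\le r\le q$, write $w^J=\prod_{j\in J}w_j$ and $v^J=\prod_{j\in J}v_j$. Define

$$S_J=w^J\operatorname{ReLU}(u-t)\cdot\begin{cases}2,&r=1,\\[2pt] 2\beta\,t^{r-2}/(r-2)!,&r\ge2.\end{cases}$$

For $r=2$ this is the readout $A+C-B1-B2$ of Newgas.

For $r=1$, the symmetry $(w,t)\mapsto(-w,-t)$ gives $\mathbb ES_J=v^J$. For $r\ge2$ and $|u|\le\beta$, differentiating twice shows that

$$\int_{-\beta}^{\beta}\frac{t^{r-2}}{(r-2)!}\operatorname{ReLU}(u-t)\,dt=\frac{u^r}{r!}+(\text{an affine function of }u).$$

For $|u|>\beta$ the two sides differ by $O(|u|^r)$. We have $\mathbb E[w^Ju^r]=r!\,v^J$, and $w^J$ is orthogonal to affine functions of $u$. Cauchy–Schwarz therefore gives $\mathbb ES_J=v^J+O(s^{r/2}/\sqrt d)$.

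Since $|S_J|\le2\beta^{r-1}(|u|+\beta)$, the variable $S_J$ is subgaussian with parameter $O(\beta^r)$. There are $\exp(O(s\log(md)))$ pairs $(J,v)$ in which the entries of $v$ are multiples of $1/(sd)$. By a union bound, some draw of the neurons makes the average of $S_J$ equal to

$$v^J+O\left(\beta^r\sqrt{s\log(md)/d}\right)$$

for all these pairs. Rounding a general $v$ to this grid costs $O(\beta^{r-1}/d)$.

Combine these readouts using the coefficients of an optimal multilinear polynomial $P$ of degree at most $q$. Those coefficients are $O(1)$. Moving the active inputs by at most $\eta$ changes $P$ by $O(\eta)$. ∎

### 6.2 Neurons as Mixtures of Product Functions

The rest of Section 6 proves Theorem 2. We may assume $m=\lceil s^3/\varepsilon^2\rceil$, by fixing other inputs to zero. We may also assume $dK\le s^{k+1}/\varepsilon^2$, since otherwise the conclusion holds. Thus $m,d,K,\Lambda,1/\varepsilon,1/\gamma$ are all $e^{O(L)}$. Also $\varepsilon,\gamma\le1/2$, because $E_0(f)\le1/2$. We discard neurons with $w_n=0$.

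**Lemma 4.** There are real functions $\tilde z_I$ on $\{0,1\}^m$ with

$$|\tilde z_I(v)-f(v_I)|\le\varepsilon(1+\gamma)\qquad\text{for all $s$-sparse }v.$$

Each is a mixture, of mass at most $\Gamma=e^{O(L)}$, of the product functions $\chi_{n,\xi}$ given by

$$\zeta_b=\exp\left(i\xi W_{nb}-\tfrac12\varsigma^2\xi^2W_{nb}^2\right),\qquad \xi\in\mathbb R.\tag{1}$$

Here $\varsigma=0$, except in the tolerant case, where $1\le1/\varsigma=O(\sqrt L/\eta)$. In the smooth case, $|\xi|w_n=O(L/\eta)$. In the other cases, $\xi=\pi r/(4s\Lambda)$ for integers $|r|\le r_0=e^{O(L)}$, and $r_0$ does not depend on the weights.

*Proof.* Put $\phi_n=\sigma_n-\sigma_n(0)$. Then

$$z_I(v)=z_I(0)+\sum_nR_{In}\phi_n(W_n\cdot v),\qquad |z_I(0)|\le2.$$

We approximate each $\phi_n$ to within $\varepsilon\gamma/(2d\Lambda)$ on its possible arguments. Constants correspond to $\xi=0$.

Outside the smooth case, extend $\phi_n$ from $[-2s\Lambda,2s\Lambda]$ by reflection to a $\Lambda$-Lipschitz function of period $8s\Lambda$. Apply Parseval to its derivative and then Cauchy–Schwarz. Its Fourier coefficients have absolute sum $O(s\Lambda^2)$, and those with $|r|>r_0$ have absolute sum $O(s\Lambda^2/\sqrt{r_0})$. Truncation at a suitable $r_0$ settles the quantized and generic cases.

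In the tolerant case, also replace the active inputs of the truncated network by independent $N(1,\varsigma^2)$ variables, and take the expectation. This produces (1) without increasing the mass. The added error is at most $2s(\Gamma+1)e^{-\eta^2/(2\varsigma^2)}$. It is below $\varepsilon\gamma/2$ for a suitable $\varsigma$ of the stated size.

In the smooth case, $\phi_n(w_nu)$ has modulus at most $\Lambda^2|u|$ on $|\operatorname{Im}u|<\eta$. Multiply it by $e^{-u^2/u_0^2}$. On $[-s,s]$ this changes it by at most $\Lambda^2s^3/u_0^2$, which is small enough for some $u_0=e^{O(L)}$. Shifting the contour to $\operatorname{Im}u=\pm\eta/2$ bounds the Fourier transform at frequency $\xi'$ by $O(\Lambda^2u_0^2e^{-\eta|\xi'|/2})$. Truncate at $|\xi'|=O(L/\eta)$ and put $\xi=\xi'/w_n$. ∎

From now on $\Gamma$ is fixed. We call a quantity **negligible** if it is at most $e^{-CL}$, where $C$ can be made as large as needed by enlarging the constants at that step. A negligible quantity stays negligible after multiplication by fixed powers of $m,d,\Gamma,r_0,1/\varepsilon$ and $1/\gamma$.

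### 6.3 Each Neuron Supplies Few Directions

For a product function $\chi$, define an array on $[m]^q$ by

$$\Psi_\chi(a_1,\dots,a_{q-1},b)=(\zeta_b-1)\prod_{r=1}^{q-1}\frac{4(\zeta_{a_r}-1)}{3+\zeta_{a_r}}.$$

Suppose the indices $\mathbf a=(a_1,\dots,a_{q-1})$ and $b$ are distinct. Let $v$ be random with $v_b=0$, and let the bits $v_{a_r}$ be Bernoulli$(1/4)$, independent of each other and of the remaining bits. Since $\mathbb E\zeta_{a_r}^{v_{a_r}}=(3+\zeta_{a_r})/4$,

$$\mathbb E\,\Delta_{\mathbf a}\Delta_b\chi(v)=\mathbb E[\chi(v)]\;\Psi_\chi(\mathbf a,b).\tag{2}$$

The law of the remaining bits affects only the scalar factor. This will let us tailor that law to the output we attack.

In the generic case, call $\chi_{n,\xi}$ *damped* if $|\xi|>C_1\sqrt L/\eta$, for a large constant $C_1$. In that case we also assume $\max_nw_n\le2$. This fails with probability at most $2dme^{-s/2}\le1/(2s)$ when $C_0$ is large. In the other three cases nothing is damped.

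**Lemma 5.** There is a subspace $V\subseteq\mathbb R^{[m]^q}$ of dimension $O(dKL^3)$ such that $\Psi_\chi$ is at negligible distance from $V+iV$ for every undamped $\chi$ in Lemma 4.

*Proof.* We build a space for each neuron and take the sum. In the quantized case, an entry of $\Psi_{\chi_{n,\xi}}$ depends only on the $q$ weights at its indices. Such arrays form a space of dimension at most $Q^q$.

In the other cases we expand in $\xi$. Suppose $|\zeta_b|\le e^{1/16}$ for all $b$ throughout a complex disc of frequencies. Then the entries of $\Psi$ are holomorphic and $O(1)$ on that disc. Their Taylor polynomials of degree $O(L)$ have negligible error on the concentric disc of half the radius. Each such smaller disc therefore costs $O(L)$ real dimensions.

In the smooth and generic cases, any disc of radius $1/(16w_n)$ with real centre qualifies. The frequencies are covered by $O(L/\eta)$ of the smaller discs.

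In the tolerant case, use the disc $\xi=\xi_0(1+u)$ with $\xi_0$ real and $|u|\le\varsigma/4$. On it $\operatorname{Re}(1+u)^2\ge1/2$. With $y=\varsigma|\xi_0W_{nb}|$, we get

$$\log|\zeta_b|\le y/4-y^2/4\le1/16.$$

The nonzero frequencies have magnitudes between $e^{-O(L)}$ and $e^{O(L)}$, so $O(L/\varsigma)=O(L^{3/2}/\eta)$ discs suffice. The zero frequency has $\Psi=0$. ∎

### 6.4 Interference Cannot Be Clipped

Take disjoint subsets of $[m]$: *pools* $A_1,\dots,A_{q-1}$ and *slots* $B_1,\dots,B_T$. Put $\mathcal A=A_1\times\dots\times A_{q-1}$. A *selection* is a subset of $\bigcup_tB_t$ with at most one element in each slot. We write $G(x,U)$ for a function of the pool bits $x$ and the set $U$ of active slot bits.

Let the bits of $x$ be independent Bernoulli$(1/4)$, and define $Y\in\mathbb R^{\mathcal A}$ by

$$Y_{\mathbf a}=\prod_r\tfrac{16}{3}\left(x_{a_r}-\tfrac14\right).$$

For every function $G$ of $x$, every $\mu\in\mathbb R^{\mathcal A}$ and every $p\ge2$,

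$$\mathbb E[Y_{\mathbf a}G]=\mathbb E\,\Delta_{\mathbf a}G,\qquad \big(\mathbb E|\langle\mu,Y\rangle|^p\big)^{1/p}=O(p^{(q-1)/2})\,\|\mu\|.\tag{3}$$

The identity is checked one coordinate at a time. The moment bound follows by applying Khintchine's inequality for bounded centred variables, and then Minkowski's inequality, to one pool at a time.

**Lemma 6 (decoy lemma).** Let vectors $\nu_b\in\mathbb R^{\mathcal A}$ satisfy $\sum_{b\in B_t}\|\nu_b\|\le\rho$ for every $t$. There is a random selection $U$, independent of $x$, with the following property. If $G$ has mass at most $\Gamma+2^k$, and $|G|\le2\varepsilon$ for all $x$ and all selections, then

$$\left|\sum_{t=1}^T\sum_{b\in B_t}\mathbb E\big[\langle\nu_b,Y\rangle\,\Delta_bG(x,U\setminus B_t)\big]\right|=O\big(L^{(q+1)/2}\rho\,\varepsilon\big).\tag{4}$$

The trivial bound is $O(T\rho\varepsilon)$. The lemma replaces $T$ by a power of $L$, using a law for $U$ that does not depend on $G$.

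*Proof.* We may assume $\rho>0$.

**Step 1: the random selection.** Let $p$ be a large constant multiple of $L$. Let $g\sim N(0,\mathrm{Id}/(2p))$ in $\mathbb R^{\mathcal A}$ be independent of $x$. By (3) and Markov's inequality, there is $\tau=O(L^{(q-1)/2})$ such that, with $X=Y/\tau$, every fixed $\mu$ satisfies

$$\Pr\big(|\langle\mu,X\rangle|>\|\mu\|\big)\le 2e^{-p},\qquad \Pr\big(|\langle\mu,g\rangle|>\|\mu\|\big)\le2e^{-p}.\tag{5}$$

Put $\rho_b=\|\nu_b\|$ and $\kappa=1/(100\rho)$. For $h\in\mathbb C^{\mathcal A}$, with the pairing extended bilinearly, define

$$\lambda_b(h)=\kappa\big(8\rho_b+\langle\nu_b,h\rangle\big).$$

Call $h$ *admissible* if $|\langle\nu_b,h\rangle|\le4\rho_b$ for all $b$. In that case

$$\operatorname{Re}\lambda_b\ge4\kappa\rho_b,\qquad|\lambda_b|\le12\kappa\rho_b,\qquad\sum_{b\in B_t}|\lambda_b|\le0.12.\tag{6}$$

A real admissible $h$ defines a random selection. Independently in each slot, choose $b$ with probability $\lambda_b(h)$, and choose nothing with the remaining probability. Let $P_G(x,h)$ be the expectation of $G(x,\cdot)$ under this law. It is a polynomial of degree at most $T$ in the $\lambda_b$, and we use the same polynomial for complex $h$.

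To draw $U$, first draw $g$. If $g$ is admissible, use the law defined by $h=g$. Otherwise put $U=\varnothing$.

**Step 2: reduction to a derivative.** Let $\mathcal E$ be the event that $|\langle\nu_b,X\rangle|\le\rho_b$ and $|\langle\nu_b,g\rangle|\le\rho_b$ for all $b$. Its complement has negligible probability by (5). Define

$$F_G(\theta)=\mathbb E\big[\mathbf 1_{\mathcal E}\,P_G(x,g+\theta X)\big].$$

This polynomial has degree at most $T$ and is bounded by $2\varepsilon$ on $[-1,1]$. The chain rule gives

$$\frac{\tau}{\kappa}F_G'(0)=\sum_t\sum_{b\in B_t}\mathbb E\big[\mathbf 1_{\mathcal E}\langle\nu_b,Y\rangle\,\Delta_bG(x,U\setminus B_t)\big].$$

By Cauchy–Schwarz and (3), removing the indicator changes this by $O(T\rho\varepsilon\sqrt{\Pr(\mathcal E^c)})=O(\rho\varepsilon)$. It therefore suffices to show that $|F_G'(0)|=O(L\varepsilon)$.

**Step 3: a product function is sensitive to only one direction.** Fix a product function $\chi$, and put

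$$\omega_b=\zeta_b-1,\qquad \delta_b=-\operatorname{Re}\omega_b\ge0,\qquad \mu=\sum_b(\operatorname{Im}\omega_b)\,\nu_b.$$

We claim that

$$|P_\chi(x,h)|\le1\quad\text{if $h$ is admissible and }\langle\mu,\operatorname{Im}h\rangle=0.\tag{7}$$

Write $u_t=\sum_{b\in B_t}\lambda_b\omega_b$. Since $\chi$ factors over the slots,

$$|P_\chi|\le\prod_t|1+u_t|\le\exp\sum_t\left(\operatorname{Re}u_t+\tfrac12|u_t|^2\right).$$

The orthogonality assumption says $\sum_b\operatorname{Im}\lambda_b\operatorname{Im}\omega_b=0$. So (6) gives

$$\sum_t\operatorname{Re}u_t\le-4\kappa\sum_b\rho_b\delta_b.$$

Because $|\zeta_b|\le1$, we have $|\omega_b|^2\le2\delta_b$. Cauchy–Schwarz and (6) give

$$|u_t|^2\le0.12\sum_{b\in B_t}|\lambda_b||\omega_b|^2\le3\kappa\sum_{b\in B_t}\rho_b\delta_b.$$

The exponent is therefore nonpositive, which proves (7).

**Step 4: the decoy smooths that direction.** Let $\hat\mu$ be a unit vector parallel to $\mu$, chosen arbitrarily if $\mu=0$. Decompose $X=X_\parallel\hat\mu+X_\perp$ and $g=g_\parallel\hat\mu+g_\perp$ orthogonally. Let $\mathcal E'$ be the event that

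$$|X_\parallel|\le1,\qquad|\langle\nu_b,X_\perp\rangle|\le\rho_b,\qquad|\langle\nu_b,g_\perp\rangle|\le\rho_b\quad\text{for all }b.$$

Its complement has negligible probability, by (5) applied to $\hat\mu$ and to the projections of the $\nu_b$.

The variable $g_\parallel$ is independent of $(x,g_\perp)$ and has density $\varphi(u)=\sqrt{p/\pi}\,e^{-pu^2}$. Define the entire function

$$\tilde F(\theta)=\mathbb E\left[\mathbf 1_{\mathcal E'}\int_{-2}^2\varphi(u-\theta X_\parallel)\,P_\chi\big(x,\ u\hat\mu+g_\perp+\theta X_\perp\big)\,du\right].$$

For complex $|\theta|\le1$, on $\mathcal E'$, the argument of $P_\chi$ is admissible and its imaginary part is orthogonal to $\mu$. Also $\int|\varphi(u-\theta X_\parallel)|\,du\le e^p$. Hence (7) gives $|\tilde F|\le e^p$ on the unit disc.

For real $|\theta|\le1$, a change of variables gives

$$\tilde F(\theta)=\mathbb E\big[\mathbf 1_{\mathcal E'}\,\mathbf 1_{|g_\parallel+\theta X_\parallel|\le2}\,P_\chi(x,g+\theta X)\big].$$

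We have $|P_\chi|\le1$ both on this event and on $\mathcal E$. Thus

$$|\tilde F(\theta)-F_\chi(\theta)|\le\Pr(\mathcal E^c)+\Pr(\mathcal E'^c)+\Pr(|g_\parallel|>1),$$

which is negligible.

By Cauchy's estimates, the Taylor polynomial of $\tilde F$ of degree $D=\lceil3p\rceil$ has error at most $e^p2^{-D}\le e^{-p}$ on $[-\frac12,\frac12]$. So on that interval $F_\chi$ is at negligible uniform distance from the polynomials of degree at most $D$. The bound is the same for every $\chi$.

**Step 5: Bernstein's inequality.** Distance to a subspace is a seminorm, and $G\mapsto F_G$ is linear. The mass bound therefore gives a polynomial $P$ of degree at most $D$ with $|F_G-P|\le\delta$ on $[-\frac12,\frac12]$, where $\delta$ is negligible.

Bernstein's inequality bounds the derivative at $0$ of a degree-$n$ polynomial by $2n$ times its maximum modulus on this interval. Apply it to $P$ and to $F_G-P$:

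$$|F_G'(0)|\le2D(2\varepsilon+\delta)+2\max(D,T)\,\delta=O(L\varepsilon).\qquad∎$$

### 6.5 Proof of Theorem 2

**Choosing an output.** Put

$$N=\left\lfloor\frac{s}{k2^{k+2}}\right\rfloor,\qquad M=\left\lfloor\frac{N^2}{\varepsilon^2}\right\rfloor.$$

Choose a uniformly random $k$-tuple $I$. For each of its $\binom kq$ subtuples $J=(j_1,\dots,j_q)$, choose:

- pools $A_1^J,\dots,A_{q-1}^J$ of size $N$, where $A_r^J$ consists of $j_r$ and $N-1$ new indices;
- slots $B_1^J,\dots,B_N^J$, each consisting of $M$ new indices.

All new indices are distinct, lie outside $I$, and are chosen uniformly. This uses at most $k+2^k(kN+NM)\le m$ indices. Every input below is supported on $I$, the pools, and at most one element per slot. It has at most $k+2^kkN\le s$ active bits.

Restrict the arrays in $V$ to the box

$$A_1^J\times\dots\times A_{q-1}^J\times(B_t^J\cup\{j_q\}).$$

Let $\Pi_{J,t}$ be the orthogonal projection onto the resulting space, and let $\mathbf e_J$ be the coordinate vector of the entry $J$. Conditional on the box, $J$ is uniform in it. The trace of a projection is its rank, so

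$$\mathbb E\|\Pi_{J,t}\mathbf e_J\|^2\le\frac{\dim V}{N^{q-1}M}.$$

Call a slot *good* if

$$\|\Pi_{J,t}\mathbf e_J\|^2\le\ell:=\frac{2^{k+2}\dim V}{N^{q-1}M}=O\left(\frac{dKL^3\varepsilon^2}{s^{q+1}}\right).\tag{8}$$

By Markov's inequality, with probability at least $1/2$ every $J$ has at least $N/2$ good slots.

The generic case needs one more property. For a fixed pool $A$ and a damped $\chi_{n,\xi}$, independence of the perturbations gives

$$\mathbb E_Z\prod_{a\in A}\left|\frac{3+\zeta_a}{4}\right|^2\le\exp\left(-\tfrac38N\big(1-e^{-\eta^2\xi^2/(2s)}\big)\right).$$

This is negligible when $C_1$ and $C_0$ are large. There are $e^{O(L)}$ pairs $(n,\xi)$, fixed before $Z$ is drawn. Apply Markov's inequality first over $Z$ and then over the indices. With probability at least $1-1/(2s)$ over $Z$, at least three quarters of the index choices satisfy

$$\prod_{a\in A_1^J}\frac{|3+\zeta_a|}{4}\ \text{ is negligible for every $J$ and every damped }\chi.\tag{9}$$

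The two exceptional events for $Z$ have total probability at most $1/s$, and neither depends on the activations or readouts.

Fix indices for which every $J$ has at least $N/2$ good slots and, in the generic case, (9) holds. Discard the slots that are not good.

**Choosing the other inputs.** For each $J$ and each $b$ in a good slot $B_t^J$, let $\nu_b$ be the slice of $\Pi_{J,t}\mathbf e_J$ with last index $b$. By Cauchy–Schwarz,

$$\sum_{b\in B_t^J}\|\nu_b\|\le\sqrt{M\ell}.$$

Lemma 6, with $\rho=\sqrt{M\ell}$, supplies a random selection $U^J$.

Independently for each $J$, form a *background* as follows. Activate each new pool index with probability $1/4$. Choose a good slot $t$ uniformly, and activate $U^J\setminus B_t^J$.

For $y\in\{0,1\}^I$, let $\bar z(y)$ be the expectation of $\tilde z_I$ when $v_I=y$ and the other active bits are the union of these backgrounds. By Lemma 4,

$$|\bar z(y)-f(y)|\le\varepsilon+\gamma/2.\tag{10}$$

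**The $q$-th differences of $\bar z$ are small.** Fix $J$ and drop its superscript. Condition on the other backgrounds, fix the bits in $I\setminus J$, and set $v_{j_q}=0$. Let $x$ be Bernoulli$(1/4)$ on the full pools, including $j_1,\dots,j_{q-1}$. For each good $t$, define an array on its box by

$$H_t(\mathbf a,b)=\mathbb E\,\Delta_{\mathbf a}\Delta_b\tilde z_I(x,U\setminus B_t).$$

The function $\Delta_J\tilde z_I$ does not depend on the bits in $J$. So $\Delta_J\bar z(y)$ is the average of $H_t(J)$ over good $t$ and over the other backgrounds.

By (2), $H_t$ is a mixture of the restricted arrays $\mathbb E[\chi]\Psi_\chi$, with total variation at most $\Gamma$. Undamped terms are handled by Lemma 5, since $|\mathbb E\chi|\le1$. For damped terms, $|\mathbb E\chi|$ is negligible by (9). Thus the real array $H_t$ is at negligible distance from the restriction of $V$. It follows that, up to a negligible error,

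$$H_t(J)=\langle\Pi_{J,t}\mathbf e_J,H_t\rangle=\langle\nu^{(t)},H_t(\cdot,j_q)\rangle+\sum_{b\in B_t}\langle\nu_b,H_t(\cdot,b)\rangle.\tag{11}$$

Here $\nu^{(t)}$ is the slice of $\Pi_{J,t}\mathbf e_J$ with last index $j_q$.

By (3), the first term on the right equals $\mathbb E[\langle\nu^{(t)},Y\rangle\Delta_{j_q}\tilde z_I]$. It is $O(\sqrt\ell)$, because $\|\nu^{(t)}\|\le\sqrt\ell$ and $|\tilde z_I|\le2$ on sparse inputs.

For the second term, take $G=\tilde z_I-f(v_I)$. It is bounded by $2\varepsilon$ on our inputs. The Walsh–Fourier expansion of $f$ shows that $G$ has mass at most $\Gamma+2^k$. Slot indices lie outside $I$, so $\Delta_bG=\Delta_b\tilde z_I$ for them. By (3) and Lemma 6, the sum of the second term over all good slots is $O(L^{(q+1)/2}\varepsilon\sqrt{M\ell})$.

Average (11) over the at least $N/2$ good slots, and use $\varepsilon\sqrt M\le N$. For every $J$ and $y$ we obtain

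$$|\Delta_J\bar z(y)|\le O\big(L^{(q+1)/2}\sqrt\ell\big)+2^{-k-2}\gamma,\tag{12}$$

where the last term absorbs the negligible errors.

**Comparison with a polynomial.** A Walsh–Fourier coefficient of $\bar z$ on a set containing $J$ has magnitude at most $\max_y|\Delta_J\bar z(y)|$. Delete all coefficients of degree at least $q$, of which there are at most $2^k$. What remains is a polynomial of degree at most $q-1$. By (10) and (12),

$$\varepsilon+\gamma\le E_{q-1}(f)\le\varepsilon+\tfrac34\gamma+O\big(L^{(q+1)/2}\sqrt\ell\big).$$

Hence $\ell=\Omega(\gamma^2/L^{q+1})$. Comparing with (8) proves the theorem. ∎

## 7 Limitations

The lower bound needs both a magnitude bound and a regularity condition. It does not exclude a smaller ReLU network that uses many finely tuned weight values and works only on exactly Boolean inputs. Whether such a network exists is left open.

The bounds match only up to logarithmic factors and the regularity parameter $K$, and only when $m\ge s^3/\varepsilon^2$. The fan-in is fixed, and the readout is linear.

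Our results concern worst-case error. They are consistent with the $O(s^2/d)$ variance estimate for typical inputs, and they make no claim about training dynamics.

## 8 Conclusion

For regular one-layer networks with quasi-polynomial weights and enough inputs, Universal-AND costs $\tilde\Theta(s^3)$ neurons. A dense binary circuit of the kind that training discovers attains this cost, and neither sparser wiring nor a different activation improves the exponent within that class. For a general gate, each additional degree of polynomial approximation costs another factor of $s$.

## A Other Considerations

### A.1 Could Storage Alone Explain the Bound?

It could not. Suppose the hidden layer is replaced by an arbitrary map into $\mathbb R^d$, and the readout stays affine.

Buhrman et al. (2002) prove the following for $0<\delta\le1/4$. Subsets of $[m]$ of size at most $s$ can be stored in $O(s\log m/\delta^2)$ bits, so that every membership query is answered by one randomized bit probe with error probability at most $\delta$.

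In such a scheme, the acceptance probability $p_j$ of query $j$ is an affine function of the stored bits, and $|p_j-v_j|\le\delta$. Let $P$ be an optimal multilinear approximation to $f$ of degree at most $q$. Then $P((p_j)_{j\in I})$ approximates $f(v_I)$ to within $E_q(f)+O(\delta)$. It is also a linear combination of products of at most $q$ stored bits. Taking those products as coordinates gives

$$d=O\big((s\log m/\delta^2)^q\big).$$

At constant error, all pairwise ANDs therefore fit in $\tilde O(s^2)$ linearly readable dimensions, which gives the last column of Table 1. The additional factor of $s$ in Theorem 2 is the cost of computing them in one regular layer.
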